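\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{Removing the offset of robust tracking MPC at the optimal worst-case rate for prestabilized plants with Lipschitz mismatch}
\author{Claude}
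\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust model predictive control (MPC) for tracking keeps a perturbed nonlinear system within its constraints, but steers its output only to a neighborhood of the setpoint. This paper determines how fast that offset can be removed when it is caused by a mismatch, that is, an unknown function of the state and input. We assume a measured state, a robust invariant set for tracking with some margin, and a mismatch under which the prestabilized plant is Lipschitz and exponentially stable, with known constants. The mismatch may fill the perturbation set, and the steady-state gain may vanish or change sign. For $p$ outputs and targets far enough inside the set of references, we construct a controller that always satisfies the constraints. Its tracking error at time $k$ is $O(k^{-1/p})$ plus a term linear in the part of the perturbation that the mismatch does not explain. When this part is zero, convergence is exponential for almost every target. The exponent is optimal. For a specific linear model, with mismatch whose slope in the input may exceed one, every deterministic offset-free controller has worst-case error at least $ck^{-1/p}$ after time $k$, and the worst-case error of continuous controllers does not decay at all. For a class of unconstrained controllable models whose only perturbation is a bounded Lipschitz mismatch in the input channel, the same rate is attained without any stability assumption on the plant.
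\end{abstract}

\section{Introduction}

Model predictive control (MPC) is used to bring constrained processes to setpoints that change over time. In MPC for tracking \cite{Limon2008,Limon2018}, an artificial reference is optimized together with the inputs, so that a new setpoint cannot destroy feasibility. Tubes extend this idea to perturbed linear systems \cite{Limon2010}. Polver, Limon, Previdi and Ferramosca \cite{Polver2025} treat nonlinear systems with bounded, possibly non-additive perturbations. They prove robust constraint satisfaction and input-to-state stability, hence convergence to a neighborhood of the best admissible steady output.

A neighborhood is all that can be expected if the perturbation changes arbitrarily at each step. Often, however, most of it is a fixed discrepancy between plant and model. In the four-tank example of \cite{Polver2025}, for instance, it consists of two constant valve errors. One would then like the neighborhood to shrink to the setpoint, with a bound on the transient that holds for every plant under consideration.

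Offset-free MPC pursues this goal with integrating disturbance models. The classical results conclude that the offset is zero if the closed loop reaches a steady state \cite{Pannocchia2003,Morari2012}. Kuntz and Rawlings \cite{Kuntz2024} remove that hypothesis for differentiable plants with a regular steady-state target problem; rank conditions give this regularity when the mismatch is small. A robust offset-free design for linear systems is given in \cite{Brandle2026}. The adaptive tracking MPC of K\"ohler \cite{Kohler2026} tolerates large uncertainty in stable plants. It assumes a linear parametrization and a Lipschitz map from steady outputs to equilibria, and its state constraints are soft.

Low-gain integral control needs no parametrization of a stable plant, but its guarantees require a strongly monotone steady-state map \cite{Desoer1985} or contracting reduced dynamics \cite{Simpson2021}. Switching controllers deal with an unknown gain matrix in linear plants \cite{Miller1989}, and sampled-data extremum seeking can search a nonlinear steady-state map globally \cite{Khong2013}. The difficulty with a search is the transient. After a long period of small error, the controller may discover that no exact solution lies nearby, and it must then move the plant through a region of large error.

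The present work finds the best transient that can be guaranteed without any rank, sign or monotonicity condition on the plant. The results are the following.
\begin{itemize}
\item Suppose that the prestabilized plant is Lipschitz and exponentially stable with known constants, and that the invariant set and the target have the margins of Section~\ref{sec:problem}. Then one controller keeps the constraints and removes the offset at the uniform rate $k^{-1/p}$, where $p$ is the number of outputs. Any remaining perturbation enters with a linear gain. In its absence, convergence is exponential for almost every target (Theorem~\ref{thm:main}).
\item For unconstrained models satisfying a controllability assumption, and perturbed only by a bounded Lipschitz mismatch in the input channel, the rate $k^{-1/p}$ needs no stability assumption on the plant (Theorem~\ref{thm:matched}).
\item For the model $x^+=u+w$, $y=x$, as soon as the slope of the mismatch in $u$ may exceed one, no deterministic offset-free controller is faster (Theorem~\ref{thm:lower}). Continuous controllers have no uniform rate at all (Theorem~\ref{thm:continuous}).
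\end{itemize}
To our knowledge, neither the upper nor the lower bound on the rate was known.

The starting point is that a robust design bounds the distance between the artificial reference and the true steady output. This bound forces the unknown steady-state map to have Brouwer degree one. Our controller confines the reference to shrinking connected sets of nonzero degree, which it has no need to leave. Such nested sets are known in computable analysis, where Brattka, Le Roux, Miller and Pauly \cite{Brattka2019} use them to obtain a connected set of fixed points. The contribution here is to follow them on a moving, constrained and perturbed plant, with an error bound at every instant, and to prove this optimal. The answer differs from the query complexity of Brouwer's theorem. For $p\ge2$, finding one $\varepsilon$-approximate solution takes $\Theta(\varepsilon^{-(p-1)})$ evaluations \cite{Hirsch1989,Chen2008}. Settling within $\varepsilon$ on the way to zero error takes $\Theta(\varepsilon^{-p})$ steps.

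Section~\ref{sec:problem} sets out the problem. Section~\ref{sec:design} describes the controller and its guarantees. Section~\ref{sec:case} derives the lower bounds in an analytical case study, and Section~\ref{sec:conclusion} concludes. Proofs and design computations are collected in the appendices.

\subsection*{Notation}
The norm $\|\cdot\|$ is the maximum norm, and $\cB(s)=\{z:\|z\|\le s\}$ in the dimension given by the context. A map of several arguments is $L$-Lipschitz if its increment is at most $L$ times the sum of the norms of the increments of the arguments. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. We write $\vol$ for Lebesgue measure, $t_+=\max\{t,0\}$, and $\mathrm e_1$ for the first coordinate vector. A maximum of norms over an empty set is zero.

Let $\cD\subset\R^p$ be a finite union of closed cubes, and let $E:\cD\to\R^p$ be continuous and nonzero on $\partial\cD$. Then $\deg(E,\cD)$ is the Brouwer degree of $E$ on the interior of $\cD$ at the value $0$. We use three of its properties \cite[Chapter~1]{Deimling1985}.
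\begin{itemize}
\item[(D1)] The map $r\mapsto r-z$ has degree one if $z$ is interior to $\cD$.
\item[(D2)] If $E'$ is continuous and $\|E'-E\|<\|E\|$ on $\partial\cD$, then $\deg(E',\cD)$ is defined and equals $\deg(E,\cD)$.
\item[(D3)] If disjoint finite unions of cubes $\cC_1,\dots,\cC_l\subseteq\cD$, $l\ge0$, contain all zeros of $E$ in their interiors, then $\deg(E,\cD)=\sum_i\deg(E,\cC_i)$.
\end{itemize}

\section{Problem formulation}\label{sec:problem}

As in \cite{Polver2025}, the system is
\begin{equation}\label{eq:system}
x(k+1)=f\big(x(k),u(k),w(k)\big),\qquad y(k)=h\big(x(k),u(k)\big),
\end{equation}
with measured state $x\in\R^n$, input $u\in\R^m$ and output $y\in\R^p$. The perturbation $w$ lies in a known compact set $\cW\ni0$, and $h$ is continuous. The hard constraints are $(x(k),u(k))\in\cZ$, with $\cZ$ compact.

Artificial references $r$ range over a compact connected set $\cY_t\subset\R^p$, which need not be convex. Given a prestabilizing terminal law $u=\kappa(x,r)$, we write
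\[
f_\kappa(x,r,w)=f(x,\kappa(x,r),w),\qquad h_\kappa(x,r)=h(x,\kappa(x,r)).
\]
Constants $L\ge1$, $M\ge1$ and $\lambda\in(0,1)$ are fixed and known. The first two assumptions concern the model only.

\begin{assumption}[Robust invariant set for tracking with a margin]\label{ass:invariant}
There are a nonempty compact set $\cT\subset\R^n\times\cY_t$ and a number $\mu>0$ such that, for all $(x,r)\in\cT$:
\begin{enumerate}
\item $(x,\kappa(x,r))\in\cZ$;
\item $(f_\kappa(x,r,w),r')\in\cT$ for all $w\in\cW$ and all $r'\in\cY_t$ with $\|r'-r\|\le\mu$.
\end{enumerate}
Moreover, $h_\kappa$ is $L$-Lipschitz on $\cT$, and $f_\kappa(x,r,\cdot)$ is $L$-Lipschitz on $\cW$ for each $(x,r)\in\cT$.
\end{assumption}

\begin{assumption}[Bound on the steady-state offset]\label{ass:offset}
There are numbers $\Delta>\delta\ge0$ such that:
\begin{enumerate}
\item $\|h_\kappa(x,r)-r\|\le\delta$ whenever $(x,r)\in\cT$ and $x=f_\kappa(x,r,w)$ for some $w\in\cW$;
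\item the set $\cY^*=\cY_t\ominus\cB(\Delta)$ is nonempty.
\end{enumerate}
\end{assumption}

Thus $\delta$ bounds the offset that we wish to remove. Appendix~\ref{app:ingredients} obtains $\cT$, $\mu$ and $\delta$ from a contractive terminal law.

Given a setpoint $y_t\in\R^p$ and a continuous positive definite offset cost $V_O$, the \emph{target} is a fixed minimizer
\begin{equation}
y^*\in\arg\min_{y\in\cY^*}V_O(y-y_t).
\end{equation}
In particular, $y^*=y_t$ if $y_t\in\cY^*$.

\begin{remark}
The number $\Delta$ may be arbitrarily close to $\delta$, and a margin of $\delta$ is necessary in general. For $x^+=u+w$, $y=x$, $u\in\cY_t$ and $\cW=\cB(\delta)$, the steady outputs attainable under every constant perturbation form exactly the set $\cY_t\ominus\cB(\delta)$.
\end{remark}

We next describe the perturbations whose effect will be cancelled.

\begin{definition}[Admissible mismatch]\label{def:mismatch}
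For a map $\omega:\cZ\to\cW$, let
\[
F_\omega(x,r)=f_\kappa\big(x,r,\omega(x,\kappa(x,r))\big),
\]
and let $F_\omega^k(\cdot,r)$ be the $k$th iterate at constant $r$. The class $\cM$ consists of the maps $\omega$ such that:
\begin{enumerate}
\item $F_\omega$ is $L$-Lipschitz on $\cT$;
\item for each $r\in\cY_t$ there is $x_\omega(r)$, with $(x_\omega(r),r)\in\cT$, such that
\[
\|F_\omega^k(x,r)-x_\omega(r)\|\le M\lambda^k\|x-x_\omega(r)\|\qquad\text{whenever }(x,r)\in\cT,\ k\ge0.
\]
\end{enumerate}
\end{definition}

The point $x_\omega(r)$ is an equilibrium of the prestabilized plant. By Assumption~\ref{ass:offset}, the steady-state map $G_\omega(r)=h_\kappa(x_\omega(r),r)$ satisfies
\begin{equation}\label{eq:nearidentity}
\|G_\omega(r)-r\|\le\delta\qquad\text{for all }r\in\cY_t.
\end{equation}
The controller knows neither $\omega$ nor $G_\omega$. The map $G_\omega$ may have folds and flat regions.

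The actual perturbation remains an arbitrary sequence in $\cW$. For each $\omega\in\cM$, its \emph{residual} is
\begin{equation}
d_\omega(k)=w(k)-\omega\big(x(k),u(k)\big).
\end{equation}

\begin{remark}
Stability under constant references is the usual hypothesis of low-gain integral control, and it cannot simply be deleted. Take $x_1^+=u$, $x_2^+=w$, $y=(u+x_1)/2+x_2$, with $w=-x_2$ and $x_2(0)=\bar w>0$. Then $y(k)=(u(k)+u(k-1))/2+(-1)^k\bar w$. If $y(k)\to y^*$, the increments of $(-1)^k(u(k)-y^*)$ tend to $-2\bar w$. Hence no bounded input removes the error, even when the mismatch is known.
\end{remark}

Our goal is a controller that satisfies the constraints for every perturbation, and whose tracking error is bounded by a decaying function of time plus a multiple of the residual, uniformly over $\cM$.

\section{Controller design}\label{sec:design}

The controller has two modes. A tube-based MPC first brings the state and the artificial reference into $\cT$. The terminal law is then applied, while a supervisor adjusts the reference from output measurements.

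\subsection{Robust predictive control phase}

Let $u=\pi(r,x,v)$ be a family of feedback policies, $\ell$ a stage cost and $\cR(j)$ a sequence of tube sections. For $0\le N\le N_p$, the problem $P_N(x)$ is
\begin{subequations}
\begin{align}
\min_{v(0),\dots,v(N-1),\;r\in\cY_t}\quad&\sum_{j=0}^{N-1}\ell\big(\hat x(j),v(j),r\big)+V_O(r-y^*)\\
\text{subject to}\quad&\hat x(0)=x,\quad \hat x(j+1)=f\big(\hat x(j),\pi(r,\hat x(j),v(j)),0\big),\\
&\big(z,\pi(r,z,v(j))\big)\in\cZ\quad\text{for all }z\in\hat x(j)\oplus\cR(j),\\
&\big(\hat x(N)\oplus\cR(N)\big)\times\{r\}\subseteq\cT,\label{eq:terminal}
\end{align}
\end{subequations}
where $0\le j<N$. The tubes are those of \cite{Polver2025}, of which we use only the following property.

\begin{assumption}[Tubes]\label{ass:tubes}
We have $\cR(0)=\{0\}$, and there are sets $\cF(j)$ with $\cF(j)\oplus\cR(j)\subseteq\cR(j+1)$ for which the following holds. Take a feasible point of $P_N(x)$, $1\le N\le N_p$, and any $w\in\cW$. The nominal predictions $\hat x^+(j)$ that start at $f(x,\pi(r,x,v(0)),w)$ and use $r,v(1),\dots,v(N-1)$ satisfy
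\[
\hat x^+(j)\in\hat x(j+1)\oplus\cF(j),\qquad 0\le j\le N-1.
\]
\end{assumption}

Let $\cX_{N_p}$ be the set of states at which $P_N$ is feasible for some $N\le N_p$. It does not depend on the setpoint. The controller starts with such an $N$, applies the first input of an optimal or merely feasible solution, and decreases $N$ by one at each step. At $N=0$ it has a reference $r$ with $(x,r)\in\cT$. From then on, $u(k)=\kappa(x(k),r(k))$.

\begin{remark}
Dual-mode operation with a decreasing horizon goes back to \cite{Michalska1993}. Condition \eqref{eq:terminal} places the whole terminal tube in $\cT$, so $\cX_{N_p}$ may be smaller than the feasible set of \cite{Polver2025}.
\end{remark}

\subsection{Supervision of the artificial reference}

Choose an integer $T\ge1$ with $M\lambda^T\le1/4$, and set
\[
A=L+L^2+\dots+L^T,\qquad K=3LMA.
\]
Choose $s_0>0$ such that $\Delta/s_0$ is an integer, $s_0\le\mu$ and $16Ks_0<\Delta-\delta$. The grid spacing and the tolerance of \emph{level} $j\ge0$ are
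\begin{equation}
s_j=2^{-j}s_0,\qquad \epsilon_j=4Ks_j.
\end{equation}

The supervisor first moves $r$ to $y^*$, one link per instant, along a chain in $\cY_t$ with links of length at most $\mu$ and as few links as possible. Time is then divided into \emph{blocks} of $T$ instants. In block $i$ the reference has a constant value $r_i$. The \emph{reading} $\hat e_i$ is the value of $y-y^*$ at the last instant of the block. In the waiting blocks $i=-i_w,\dots,-1$ we keep $r_i=y^*$, where $i_w\ge1$ satisfies $4^{-i_w}\diam\cT\le s_0$. The search begins with block $0$, at a time denoted by $k_0$.

The cubes and vertices of level $j$ are those of the grid $y^*+s_j\mathbb Z^p$. A \emph{region} of level $j$ is a nonempty connected finite union of closed cubes of that level. Two of its vertices are adjacent if they belong to a common cube of the region. This graph is connected, because grid cubes that intersect share a vertex.

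The supervisor stores a level $j$ and nested regions $\cD_0\supseteq\dots\supseteq\cD_j$, where $\cD_l$ has level $l$ and
\[
\cD_0=y^*\oplus\cB(\Delta)\subseteq\cY_t.
\]
It works in \emph{rounds}, the first of which has level $0$ and starts at $y^*$. A round at level $j$ starts at a vertex of $\cD_j$ and has three steps.
\begin{enumerate}
\item \textbf{Survey.} Visit all vertices of $\cD_j$ by a depth-first tour of a spanning tree, spending one block on each visit. Let $\hat E(z)$ be the last reading at vertex $z$. Extend $\hat E$ to $\cD_j$ by piecewise affine interpolation within each cube (Appendix~\ref{app:degree}).
\item \textbf{Selection.} Call a cube of $\cD_j$ \emph{low} if one of its vertices has $\|\hat E(z)\|\le3\epsilon_j$. A connected component $\cC$ of the union of the low cubes is \emph{certified} if $\|\hat E(z)\|>3\epsilon_j$ at all vertices on $\partial\cC$, and $\deg(\hat E,\cC)$ is defined and nonzero. Choose a certified component.
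\item \textbf{Transfer.} Move along the tree to a vertex of $\cC$, spending one block on each step. The round then \emph{succeeds}. Set $\cD_{j+1}=\cC$ and start a round at level $j+1$ from the same point.
\end{enumerate}
The round \emph{fails} if no component is certified. If $j\ge1$, it also fails, immediately, when any reading has norm above $9\epsilon_j$; we call this an \emph{alarm}. After a failure, the next round has level $j'=\max\{j-1,0\}$. It starts at a vertex of a level-$j'$ cube of $\cD_{j'}$ that contains the current reference.

Let $j_i$ be the level of block $i\ge0$. By construction,
\begin{equation}\label{eq:steps}
r_i\in\cD_{j_i},\qquad \|r_i-r_{i-1}\|\le s_{j_i},\qquad |j_{i+1}-j_i|\le1.
\end{equation}
If $\cD_j$ has $N_j$ cubes, it has at most $2^pN_j$ vertices, so a round at level $j$ lasts at most $3\cdot2^pN_j$ blocks.

\begin{remark}
A small reading does not show that an exact solution is nearby, but a nonzero degree shows that one lies in the region. Connectedness allows the reference to explore that region without passing through larger errors. Failures allow recovery from decisions corrupted by the residual, whose size the controller does not know.
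\end{remark}

\subsection{Recursive feasibility and convergence to the target}

Constraint satisfaction does not depend on the mismatch being admissible.

\begin{lemma}[Recursive feasibility]\label{lem:feasibility}
Let Assumptions~\ref{ass:invariant}--\ref{ass:tubes} hold. For every $x(0)\in\cX_{N_p}$ and every perturbation sequence in $\cW$, we have $(x(k),u(k))\in\cZ$ and $x(k)\in\cX_{N_p}$ for all $k$. After the predictive phase, $(x(k),r(k))\in\cT$. The time $k_0$ is bounded independently of the initial state, the setpoint and the perturbation.
\end{lemma}
\begin{proof}See Appendix~\ref{app:feasibility}.\end{proof}

The controller can therefore be restarted whenever the setpoint changes, and time in the next theorem is counted from the last change. To state the theorem, define
\begin{equation}
\Lambda_\omega(y)=\sup_{\varepsilon>0}\frac{\vol\{r\in\cY_t:\|G_\omega(r)-y\|\le\varepsilon\}}{(2\varepsilon)^p}\in[0,\infty].
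\end{equation}
This number measures how flat the steady-state map is where it takes values near $y$.

\begin{theorem}[Offset-free robust tracking]\label{thm:main}
Let Assumptions~\ref{ass:invariant}--\ref{ass:tubes} hold. There are $C,c>0$, depending only on the model and the design data, such that the following holds for every constant setpoint, every $x(0)\in\cX_{N_p}$, every perturbation sequence in $\cW$ and every $\omega\in\cM$.
\begin{enumerate}
\item For all $k\ge0$,
\begin{equation}\label{eq:main}
\|y(k)-y^*\|\le C\Big((k+1)^{-1/p}+\max_{0\le t<k}\|d_\omega(t)\|\Big).
\end{equation}
\item $\limsup_{k\to\infty}\|y(k)-y^*\|\le C\limsup_{k\to\infty}\|d_\omega(k)\|$.
\item If $d_\omega\equiv0$, then $\Lambda_\omega(y^*)>0$ and
\begin{equation}\label{eq:exponential}
\|y(k)-y^*\|\le C\exp\big(-ck/\Lambda_\omega(y^*)\big)\qquad\text{for all }k\ge0.
\end{equation}
\end{enumerate}
Moreover, for each $\omega\in\cM$ and $\theta>0$, we have $\Lambda_\omega\le3^p\vol(\cY_t)/\theta$ outside a set of volume at most $\theta$. In particular, the decay in \eqref{eq:exponential} is exponential for almost every target.
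\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Since \eqref{eq:main} holds for all $\omega\in\cM$ at once, the error depends on how well the perturbation can be explained by an admissible mismatch. If $0\in\cM$, the choice $\omega=0$ gives a linear gain from $w$. By the second statement, the offset also vanishes after finitely many abrupt changes between admissible mismatches.

If $\|G_\omega(r)-G_\omega(r')\|\ge\sigma\|r-r'\|$ for some $\sigma>0$, as for strongly monotone maps, then $\Lambda_\omega\le\sigma^{-p}$. In this case \eqref{eq:exponential} gives exponential convergence for every target.

\begin{remark}
Theorem~\ref{thm:main} concerns the output. It does not assert that the state converges, since a continuum of equilibria may share the output $y^*$. Nor does it assert Lyapunov stability, since the supervisor probes the plant even when the initial error is zero. The constants are conservative, and the number of grid vertices grows exponentially with $p$.
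\end{remark}

\subsection{Matched mismatch without a stability assumption}

If the mismatch enters with the input, controllability of the model can replace stability of the plant. We place the desired nominal equilibrium at the origin.

\begin{assumption}[Controllable model with matched perturbation]\label{ass:matched}
We have $m=p$, $\cW=\cB(\bar w)$ with $\bar w>0$, and $f(x,u,w)=f_0(x,u+w)$. The map $f_0$ is globally Lipschitz, $f_0(0,0)=0$, and each $f_0(x,\cdot)$ is injective. There are $N_c\ge1$ and $\gamma\ge1$ such that the nominal model can be steered from any $x$ to any $z$ in $N_c$ steps, with all states and inputs bounded by $\gamma\max\{\|x\|,\|z\|\}$.
\end{assumption}

The conditions on $f_0$ hold for every controllable linear model whose input matrix has full column rank.

\begin{theorem}[Matched Lipschitz mismatch]\label{thm:matched}
Consider \eqref{eq:system} without constraints, under Assumption~\ref{ass:matched} alone. For each $L\ge1$ there are a controller and a constant $C$ with the following property. Let $\omega:\R^n\times\R^p\to\cW$ be any map for which $u+\omega(x,u)$ is $L$-Lipschitz, and let $w(k)=\omega(x(k),u(k))$. Then, for every initial state,
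\[
\|x(k)\|\le C\bar w\,k^{-1/p},\qquad\|u(k)\|\le C\bar w\qquad\text{for all }k\ge N_c.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:matched}, where this second controller is constructed.\end{proof}

\section{Case study}\label{sec:case}

We now show that the rate cannot be improved, even for the model
\begin{equation}\label{eq:benchmark}
x(k+1)=u(k)+w(k),\qquad y(k)=x(k)\in\R^p,\qquad \cW=\cB(\bar w),\qquad y^*=0.
\end{equation}
Fix $\bar w,L_x,L_u>0$. Let $w(k)=\omega(x(k),u(k))$, where $\omega$ belongs to the class $\cM_0$ of maps $\R^p\times\R^p\to\cW$ with
\[
\|\omega(x,u)-\omega(x',u')\|\le L_x\|x-x'\|+L_u\|u-u'\|.
\]

Theorem~\ref{thm:matched} applies for all $L_x$ and $L_u$. If $L_x<1$, Theorem~\ref{thm:main} applies as well, under the constraints $\cZ=\cB(3\bar w)\times\cB(2\bar w)$. Indeed, one can take any $\mu>0$ and
\begin{gather*}
\kappa(x,r)=r,\quad\cY_t=\cB(2\bar w),\quad\cT=\cZ,\quad\delta=\bar w,\quad\Delta=2\bar w,\\
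N_p=0,\quad M=1,\quad\lambda=L_x,\quad L=1+L_u.
\end{gather*}

A \emph{controller} is now any sequence of maps $u(k)=\varphi_k(x(0),\dots,x(k))$. It may use unlimited memory and computation, and it may ignore the constraints. For a fixed initial state, it is \emph{offset-free} if $y(k)\to0$ for every $\omega\in\cM_0$. No uniformity in $\omega$ is required.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
Let $L_u>1$, $\alpha=\min\{L_u-1,1\}/4$ and $x(0)\ne0$. Every offset-free controller for \eqref{eq:benchmark} satisfies
\begin{equation}\label{eq:lower}
\sup_{\omega\in\cM_0}\ \sup_{t\ge k}\|y(t)\|\ \ge\ \frac{\alpha\bar w}{48}\,k^{-1/p}\qquad\text{for every }k\ge1.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For $L_u>1$, the best worst-case time in which an offset-free controller settles within $\varepsilon$ is therefore of order $\varepsilon^{-p}$. The worst plant in \eqref{eq:lower} may depend on $k$.

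The situation changes at $L_u=1$. If $L_u<1$ and $L_x<1$, the identity $G_\omega(r)=r+\omega(G_\omega(r),r)$ gives
\[
\|G_\omega(r)-G_\omega(r')\|\ge\frac{1-L_u}{1+L_x}\|r-r'\|.
\]
Theorem~\ref{thm:main} then yields exponential convergence, uniformly over $\cM_0$. We do not determine the optimal rate at $L_u=1$.

Finally, some discontinuity in the controller is unavoidable.

\begin{theorem}[Continuous controllers have no uniform rate]\label{thm:continuous}
Let $L_u>1$ and let $\alpha$ be as in Theorem~\ref{thm:lower}. If all maps $\varphi_k$ are continuous, then for every initial state of \eqref{eq:benchmark},
\[
\sup_{\omega\in\cM_0}\|y(k)\|\ge\frac{\alpha\bar w}{2}\qquad\text{for every }k\ge1.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:continuous}.\end{proof}

This covers integral control with fixed or continuously adapted gains. It also covers any continuous disturbance estimator combined with a continuous target calculation and MPC law.

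\section{Conclusion}\label{sec:conclusion}

Under the stated margins, and for prestabilized plants that are Lipschitz and exponentially stable with known constants, the offset of robust tracking MPC can be removed without a rank, sign or monotonicity condition. Hard constraints are preserved, the error decays uniformly as $k^{-1/p}$, and the residual perturbation enters with a linear gain. The case study shows that no deterministic controller can guarantee a better order in this generality, and that no continuous controller can guarantee any. The same rate holds for matched mismatch in the unconstrained controllable setting. Extending that last result to tight constraints and residual perturbations remains open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:feasibility}}\label{app:feasibility}

Take a feasible point of $P_N(x)$ with $N\ge1$. Since $\cR(0)=\{0\}$, its first input satisfies the constraints. By Assumption~\ref{ass:tubes},
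\[
\hat x^+(j)\oplus\cR(j)\subseteq\hat x(j+1)\oplus\cF(j)\oplus\cR(j)\subseteq\hat x(j+1)\oplus\cR(j+1),\qquad 0\le j\le N-1.
\]
Hence the remaining inputs and the same reference are feasible for $P_{N-1}$ at the next state. After at most $N_p$ steps we have $(x,r)\in\cT$.

From then on, the reference stays in $\cY_t$ and changes by at most $\mu$ per instant, by the choice of the chain and by \eqref{eq:steps}. Assumption~\ref{ass:invariant} gives $(x(k),r(k))\in\cT$ by induction. Thus the constraints hold and $P_0(x(k))$ is feasible.

Cover $\cY_t$ by finitely many open cubes of radius $\mu/2$ centered in $\cY_t$, say $n_c$ of them. Their intersection graph is connected because $\cY_t$ is. Passing through their centers joins any two points of $\cY_t$ by at most $n_c+1$ links of length at most $\mu$. Therefore $k_0\le N_p+n_c+2+i_wT$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

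We first bound the errors in the readings, then analyze one round, and finally prove the three statements. Fix $\omega\in\cM$ and write $F=F_\omega$, $G=G_\omega$, $d=d_\omega$ and $E=G-y^*$. Let $\nu_i$ be the maximum of $\|d(k)\|$ over block $i$, and put
\begin{equation}\label{eq:zeta}
\zeta_i=2\sum_{l=-i_w}^{i}4^{l-i}\nu_l.
\end{equation}

\begin{lemma}[Distance from steady state]\label{lem:readings}
If $r,r'\in\cY_t$ and $\|r-r'\|\le\mu$, then $\|G(r)-G(r')\|\le K\|r-r'\|$. For every instant $k$ in a block $i\ge0$,
\begin{equation}\label{eq:lag}
\|y(k)-G(r_i)\|\le K(2s_{j_i}+\zeta_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $x=x_\omega(r)$. Since $x=F(x,r)$, Assumption~\ref{ass:invariant} gives $(x,r')\in\cT$. Iterating the Lipschitz bound gives $\|F^T(x,r')-x\|\le A\|r-r'\|$. By the choice of $T$,
\[
\|x-x_\omega(r')\|\le A\|r-r'\|+\tfrac14\|x-x_\omega(r')\|.
\]
Thus $\|x_\omega(r)-x_\omega(r')\|\le2A\|r-r'\|$. The first claim follows because $L(2A+1)\le K$.

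Let $k_i$ be the first instant of block $i$, and set $\chi_i=\|x(k_i)-x_\omega(r_i)\|$. Within the block, $\|x(k+1)-F(x(k),r_i)\|\le L\nu_i$. Hence
\[
\|x(k_i+t)-F^t(x(k_i),r_i)\|\le A\nu_i,\qquad0\le t\le T.
\]
It follows that, for $k$ in block $i$,
\[
\|y(k)-G(r_i)\|\le L(M\chi_i+A\nu_i),\qquad
\chi_{i+1}\le\tfrac14\chi_i+A\nu_i+2A\|r_{i+1}-r_i\|.
\]
With $\xi_i=\chi_i/(2A)+2\nu_i$, these inequalities imply
\[
\|y(k)-G(r_i)\|\le K\xi_i,\qquad
\xi_{i+1}\le\tfrac14\xi_i+\|r_{i+1}-r_i\|+2\nu_{i+1}.
\]
The reference is constant on blocks $-i_w,\dots,0$, so $\xi_0\le4^{-i_w}\diam\cT+\zeta_0\le s_0+\zeta_0$. Suppose that $\xi_i\le2s_{j_i}+\zeta_i$. By \eqref{eq:steps}, $s_{j_i}\le2s_{j_{i+1}}$ and
\[
\xi_{i+1}\le\tfrac12s_{j_i}+s_{j_{i+1}}+\zeta_{i+1}\le2s_{j_{i+1}}+\zeta_{i+1}.
\]
This proves \eqref{eq:lag} by induction.
\end{proof}

Call block $i$ \emph{quiet} if $\zeta_i\le s_{j_i}$. For a quiet block of level $j$, Lemma~\ref{lem:readings} gives
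\begin{equation}\label{eq:accuracy}
\|\hat e_i-E(r)\|\le\epsilon_j\qquad\text{for all }r\in\cD_0\text{ with }\|r-r_i\|\le s_j.
\end{equation}
Call a region $\cD_j$ \emph{valid} if it satisfies the following conditions.
\begin{itemize}
\item[(V1)] $\|E\|>4\epsilon_j$ on $\partial\cD_j$.
\item[(V2)] $\deg(E,\cD_j)\ne0$.
\item[(V3)] If $j\ge1$, then $\|E\|\le8\epsilon_j$ on $\cD_j$.
\end{itemize}
The region $\cD_0$ is valid. On its boundary, \eqref{eq:nearidentity} gives $\|E(r)-(r-y^*)\|\le\delta<\Delta=\|r-y^*\|$. Thus $\|E\|\ge\Delta-\delta>4\epsilon_0$ there, and the degree is one by (D1) and (D2).

\begin{lemma}[One round]\label{lem:round}
Suppose that all blocks of a round at level $j$ are quiet.
\begin{enumerate}
\item If the round succeeds, then $\cD_{j+1}$ is valid, whether or not $\cD_j$ is.
\item If $\cD_j$ is valid, then the round succeeds.
\end{enumerate}
\end{lemma}

\begin{proof}
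Suppose the survey is completed. On each cube, $\hat E$ is a convex combination of the readings at its vertices, so $\|\hat E-E\|\le\epsilon_j$ on $\cD_j$ by \eqref{eq:accuracy}. Let $\cC$ be a component of the union of low cubes whose boundary vertices all have $\|\hat E\|>3\epsilon_j$. Its boundary is a union of grid faces, so each boundary point is within $s_j$ of a boundary vertex. By \eqref{eq:accuracy} and (D2),
\begin{equation}\label{eq:certificate}
\|E\|>2\epsilon_j=4\epsilon_{j+1}\ \text{ on }\partial\cC,\qquad\deg(\hat E,\cC)=\deg(E,\cC).
\end{equation}

\textbf{First statement.} For a certified component, \eqref{eq:certificate} gives (V1) and (V2) at level $j+1$. Each of its points lies in a low cube, where $\|E\|\le4\epsilon_j=8\epsilon_{j+1}$ by \eqref{eq:accuracy}. This is (V3).

\textbf{Second statement.} By (V3) and \eqref{eq:accuracy}, there is no alarm. Let $\cC$ be any component of the union of low cubes, and let $z$ be a vertex on $\partial\cC$. Then $z$ belongs to a grid cube that is not part of $\cC$. If this cube is in $\cD_j$, it cannot be low, because it touches $\cC$. Otherwise $z\in\partial\cD_j$, and (V1) applies. In both cases $\|\hat E(z)\|>3\epsilon_j$. Hence \eqref{eq:certificate} holds for every component.

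By \eqref{eq:accuracy}, every zero of $E$ in $\cD_j$ lies in a low cube. By \eqref{eq:certificate}, it is interior to its component. Property (D3) now gives
\[
\sum_{\cC}\deg(\hat E,\cC)=\deg(E,\cD_j)\ne0,
\]
so some component is certified.
\end{proof}

By Lemma~\ref{lem:feasibility} and compactness, $\|y(k)-y^*\|$ has a uniform bound $\bar y$, and $k_0$ is uniformly bounded. Instants $k<k_0$ are therefore covered by enlarging $C$. Below, $C_1,C_2,\dots$ depend only on the model and the design data.

\medskip\noindent\textbf{Uniform bound.} It suffices to prove \eqref{eq:main} with the maximum replaced by $\bar d=\sup_{t\ge0}\|d(t)\|$. Indeed, choosing $w(t)=\omega(x(t),u(t))$ for $t\ge k$ is admissible and does not change $y(k)$. If $3\bar d>s_0$, the bound $\bar y$ suffices. Otherwise let
\[
J=\sup\{j\ge0:3\bar d\le s_j\},
\]
which is infinite if $\bar d=0$. Since $\zeta_i\le\frac83\bar d$, every block of level at most $J$ is quiet.

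By Lemma~\ref{lem:round} and induction, all regions of level at most $J$ are valid and all rounds at those levels succeed. Consequently there is exactly one round at each level below $J$. Once level $J$ is reached, the level never falls below it, and $\cD_J$ is never replaced.

Let $k$ belong to block $i$, and put $l=\min\{j_i,J\}$. Then $r_i\in\cD_l$, and $\cD_l$ is valid. If $l\ge1$, (V3) and \eqref{eq:lag} give $\|y(k)-y^*\|\le8\epsilon_l+3Ks_l$. Using $\bar y$ when $l=0$, we obtain in all cases
\begin{equation}\label{eq:levelerror}
\|y(k)-y^*\|\le C_1s_l.
\end{equation}
If $l=J$, then $s_l<6\bar d$. If $l<J$, the only rounds so far are one at each of the levels $0,\dots,l$, so
\begin{equation}\label{eq:time}
k+1\le k_0+3\cdot2^pT\sum_{j=0}^{l}N_j.
\end{equation}
Since $N_j\le(2\Delta/s_j)^p$, the right side is at most $C_2s_l^{-p}$. Thus $s_l\le(C_2/(k+1))^{1/p}$, and \eqref{eq:main} follows.

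\medskip\noindent\textbf{Asymptotic gain.} Let $d_\infty=\limsup_k\|d(k)\|$. If $3d_\infty\ge s_1$, the bound $\bar y$ suffices. Otherwise fix an integer $J\ge1$ with $s_J>3d_\infty$. By \eqref{eq:zeta}, $\limsup_i\zeta_i\le\frac83d_\infty$. Hence eventually $\zeta_i\le s_J$, and all blocks of level at most $J$ are quiet.

We claim that eventually $j_i\ge J$. Suppose instead that $j=\liminf_ij_i<J$. There are then infinitely many rounds at level $j$, and eventually none at a lower level. A sufficiently late round at level $j$ is quiet and succeeds. For $j\ge1$, this is because a failure would lower the level; for $j=0$, it is because $\cD_0$ is valid. By Lemma~\ref{lem:round}, this round produces a valid $\cD_{j+1}$. Since $j+1\le J$, all subsequent rounds at level $j+1$ on this region succeed. Level $j$ can be re-entered only through the failure of such a round, so it never recurs. This contradiction proves the claim.

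From now on, consider only blocks late enough that $j_i\ge J$ and $\zeta_i\le s_J$. Each alarm lowers the level, so some of these blocks raise no alarm. Given a later block $i$, let $i'\le i$ be the last block without an alarm. By \eqref{eq:lag},
\[
\|E(r_{i'})\|\le9\epsilon_J+3Ks_J.
\]
Blocks $i'+1,\dots,i$ have strictly decreasing levels, all at least $J$. By \eqref{eq:steps}, the reference travels a total distance of at most $2s_J$ from $r_{i'}$ to $r_i$. Lemma~\ref{lem:readings} then gives, throughout block $i$,
\[
\|y(k)-y^*\|\le9\epsilon_J+3Ks_J+2Ks_J+3Ks_J=11\epsilon_J.
\]
If $d_\infty>0$, choose $J$ as large as possible, so that $s_J\le6d_\infty$. If $d_\infty=0$, let $J\to\infty$. This proves the second statement.

\medskip\noindent\textbf{Exponential convergence.} If $d\equiv0$, all regions are valid, and \eqref{eq:levelerror} and \eqref{eq:time} hold with $l=j_i$. Write $\Lambda=\Lambda_\omega(y^*)$. For $j\ge1$, (V3) gives
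\[
1\le N_j=\frac{\vol\cD_j}{s_j^p}\le\frac{\Lambda(16\epsilon_j)^p}{s_j^p}=(64K)^p\Lambda.
\]
In particular $\Lambda\ge(64K)^{-p}$. If $\Lambda$ is finite, \eqref{eq:time} yields $k\le C_3\Lambda(l+1)$. Substituting this in \eqref{eq:levelerror} proves \eqref{eq:exponential}. If $\Lambda=\infty$, the bound $\bar y$ suffices.

For the last assertion we use the Hardy--Littlewood maximal inequality. For a finite Borel measure $\mathsf m$ on $\R^p$ and $t>0$, it states that
\[
\vol\Big\{y:\ \sup_{\varepsilon>0}\frac{\mathsf m(y\oplus\cB(\varepsilon))}{(2\varepsilon)^p}>t\Big\}\le\frac{3^p\,\mathsf m(\R^p)}{t}.
\]
See \cite[Theorem~7.4]{Rudin1987}, whose covering proof applies to the balls of any norm. Let $\mathsf m$ be the image under the continuous map $G$ of Lebesgue measure on $\cY_t$. The supremum is then $\Lambda_\omega(y)$, and the choice $t=3^p\vol(\cY_t)/\theta$ completes the proof. \qed

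\subsection{Proof of Theorem~\ref{thm:matched}}\label{app:matched}

The controller learns to invert $H(x,u)=u+\omega(x,u)$ on successively smaller neighborhoods of the origin. It uses nearby past samples, as in \cite{Xie2000}, and an explore-or-exploit count, as in \cite{Kearns2002}. In this proof, the constants in $O(\cdot)$ depend only on the model and on $L$.

Since $f_0(x,\cdot)$ is injective, the value $H(x(k),u(k))$ is known at time $k+1$. We call each past pair $(x(k),u(k))$ a \emph{sample}. A \emph{plan} is an input sequence given by Assumption~\ref{ass:matched}. Enlarge $\gamma$ so that input errors of size at most $\eta$, over at most $N_c$ steps, displace the state by at most $\gamma\eta$. Put
\[
\beta=8\gamma^3,\qquad R_j=(4\gamma)^{-j}\beta\bar w\quad(j\in\mathbb Z).
\]
A \emph{table} of level $j$ consists of a known map $\Psi_j$ and a known set $\cV_j$ such that, whenever $\|x\|,\|a\|\le R_j$:
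\begin{itemize}
\item[(T1)] $\|H(x,\Psi_j(x,a))-a\|\le R_j/\beta$;
\item[(T2)] $H(x,u)=a$ for some $u\in\cV_j$;
\item[(T3)] $\|H(x,u)\|\le5LR_j$ for all $u\in\cV_j$.
\end{itemize}
For $j\le0$, take $\Psi_j(x,a)=a$ and $\cV_j=\cB(R_j+\bar w)$. Here (T1) and (T3) follow from $\|\omega\|\le\bar w$. Property (T2) follows from Brouwer's theorem applied to $u\mapsto a-\omega(x,u)$ on $a\oplus\cB(\bar w)$.

\medskip\noindent\textbf{Recovery.} Suppose that $\|x\|\le R_l/(2\gamma)$ and a table of level $l$ is known. Execute the plan from $x$ to $0$, replacing each planned input $a$ by $\Psi_l(x(k),a)$. By induction along the plan, the state stays within $R_l/2+\gamma R_l/\beta\le R_l$, so (T1) applies. The final state has norm at most
\[
\gamma R_l/\beta=R_{l+1}/(2\gamma).
\]
Now suppose that tables of all levels up to $j$ are known. Repeating this operation for $l=j-O(1),\dots,j$ brings any state of size $O(R_j)$ into $\cB(R_{j+1})$. This \emph{recovery} takes $O(1)$ steps, during which the states and the values of $H$ are $O(R_j)$.

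\medskip\noindent\textbf{Learning the next table.} The controller first applies the plan from $x(0)$ to $0$, which leaves $\|x(N_c)\|\le\gamma\bar w\le R_1$. Stage $j\ge0$ starts in $\cB(R_{j+1})$, with tables of all levels up to $j$ and with $\cV_j\subseteq\cV_0$. Set
\[
\sigma=\frac{R_{j+1}}{3L\beta},\qquad\tau=\frac{\sigma}{6\gamma L}.
\]
Partition $\cB(R_j)\subset\R^n$ into $O(1)$ cells of diameter at most $\tau$. Choose a $\tau$-net of $\cV_j$, contained in $\cV_j$, with $O((R_0/R_j)^p)$ points. A cell is \emph{full} once every net point has been applied at some state in it.

Let $x$ lie in a full cell and let $\|a\|\le R_j$. By (T2), some sample $(x',u')$ with $x'$ in that cell has $\|H(x',u')-a\|\le2L\tau$. The controller can find such a sample, and applying its input at $x$ realizes $a$ with error at most $3L\tau$.

For each $z$ in a $\sigma/4$-net of $\cB(R_{j+1})$ with $O(1)$ points, repeat the following trial. Execute the plan to $z$ by the rule just given, for as long as the state is in a full cell. The state remains within $\gamma R_{j+1}+3\gamma L\tau\le R_j$. If a cell that is not full is met, including at the endpoint, apply a net point not yet tried in it, recover, and repeat. Otherwise the trial ends in a full cell, at distance at most $3\gamma L\tau=\sigma/2$ from $z$. In that case, recover and pass to the next $z$.

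By (T3) and the Lipschitz property of $f_0$, all states and values of $H$ during these trials are $O(R_j)$. Each trial takes $O(1)$ steps. Except for the last trial for each $z$, each one tries a new pair of a cell and a net point. Hence the stage takes $O((R_0/R_j)^p)$ steps.

Since $\sigma/4+\sigma/2+\tau\le\sigma$, every $(x,u)\in\cB(R_{j+1})\times\cV_j$ now has a sample within $\sigma$ in both arguments. For $\|x\|,\|a\|\le R_{j+1}$, property (T2) therefore provides a sample with
\[
\|x'-x\|\le\sigma,\qquad\|H(x',u')-a\|\le2L\sigma.
\]
Define $\Psi_{j+1}(x,a)=u'$ for any such sample. Its error is at most $3L\sigma=R_{j+1}/\beta$, which is (T1).

Let $\cV_{j+1}$ consist of the points of $\cV_j$ that are within $\sigma$ of the input of a sample with $\|x'\|\le R_{j+1}+\sigma$ and $\|H(x',u')\|\le R_{j+1}+2L\sigma$. This set retains the solutions required by (T2) at level $j+1$. For $u\in\cV_{j+1}$ and $\|x\|\le R_{j+1}$,
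\[
\|H(x,u)\|\le(1+2L)R_{j+1}+4L\sigma\le5LR_{j+1},
\]
which is (T3). A recovery with the new table brings the state into $\cB(R_{j+2})$ and ends the stage.

\medskip\noindent\textbf{Rate.} Summing the durations gives $k=O((R_0/R_j)^p)$ during stage $j$. Thus $\|x(k)\|=O(R_j)=O(\bar wk^{-1/p})$. Finally, $\|u(k)\|\le\|H(x(k),u(k))\|+\bar w=O(\bar w)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide a bump in an unvisited cube, as in the classical lower bounds for global optimization \cite{Nemirovski1983}. An additional small change, invisible during the first $k$ steps, removes every exact solution outside that cube. The controller must then enter the cube late.

Fix $k\ge1$. By shrinking the class, we may assume $L_x\le1$. Put $a=\bar w/2$, and let $\sat$ clip each coordinate to $[-a,a]$.

\medskip\noindent\textbf{A plant with a flat steady-state map.} We construct
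\[
\omega_0(x,u)=-\sat(u)+\psi(x)
\]
so that the closed-loop states $x(0),\dots,x(k)$ are distinct and nonzero. Start with $\psi=0$. Suppose that $x(0),\dots,x(t)$ are distinct and nonzero, where $t<k$. Add to $\psi$ the term
\[
c_t\,(\varrho-\|x-x(t)\|)_+\,\mathrm e_1,\qquad0\le c_t\le L_x/(2k),
\]
with $0<\varrho\le a/2$ so small that the term vanishes at $0,x(0),\dots,x(t-1)$. This leaves the states and inputs up to time $t$ unchanged, and shifts $x(t+1)$ by $c_t\varrho\,\mathrm e_1$. All but finitely many values of $c_t$ make $x(t+1)$ nonzero and different from the earlier states.

After $k$ steps, $\psi(0)=0$, $\|\psi\|\le a/4$, and $\psi$ is $L_x/2$-Lipschitz. Denote the resulting trajectory by $x^0(t),u^0(t)$.

\medskip\noindent\textbf{Two plants with the same initial history.} Let $q=\lfloor k^{1/p}\rfloor+1$ and $s=a/q$, so that $s\ge a/(2k^{1/p})$. Divide $\cB(a)$ into $q^p>k$ equal cubes. One of them, $z\oplus\cB(s)$, has none of $u^0(0),\dots,u^0(k-1)$ in its interior. Set $\eta=\min\{\alpha a,\|x^0(0)\|,\dots,\|x^0(k)\|\}>0$ and define
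\begin{align*}
b_\pm(v)&=(1-\|v\|/s)_+\,v\ \pm\ (s/2-\|v\|)_+\,\mathrm e_1,\\
\omega_\pm(x,u)&=\omega_0(x,u)+\alpha b_\pm(u-z)+\frac{L_x}{4a}\,(\eta-\|x\|)_+\,(\sat(u)-z).
\end{align*}
The maps $b_\pm$ are $3$-Lipschitz and bounded by $s$. With $\eta'=L_x\eta/(4a)\le\alpha$, the last term of $\omega_\pm$ is $L_x/2$-Lipschitz in $x$, $\eta'$-Lipschitz in $u$, and bounded by $2a\eta'\le a/2$. Thus $\omega_\pm$ has Lipschitz constants at most $L_x$ in $x$ and $1+4\alpha\le L_u$ in $u$, and
\[
\|\omega_\pm\|\le a+a/4+a/4+a/2=\bar w.
\]
Hence $\omega_\pm\in\cM_0$. Both maps agree with $\omega_0$ at $(x^0(t),u^0(t))$ for $t<k$, so they generate the same first $k$ inputs.

\medskip\noindent\textbf{Location of the solutions.} Let
\[
H_\pm(u)=u+\omega_\pm(0,u)=u-\sat(u)+\alpha b_\pm(u-z)+\eta'(\sat(u)-z),
\]
and let $\mathcal I=\{u:\|u-z\|<s/2\}$. We claim that
\begin{align}
\|H_\pm(u)\|&\ge\eta's/2&&\text{for }u\notin\mathcal I,\label{eq:outside}\\
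\max\{\|H_+(u)\|,\|H_-(u)\|\}&\ge\alpha s/6&&\text{for }u\in\mathcal I.\label{eq:inside}
\end{align}
If $u\in\cB(a)\setminus\mathcal I$, then $H_\pm(u)$ is $u-z$ multiplied by a number at least $\eta'$. If $|u_i|>a$ for some $i$, the bump vanishes and the $i$th coordinates of $u-\sat(u)$ and $\sat(u)-z$ have the same sign. The latter has modulus at least $s$. This proves \eqref{eq:outside}.

For $u\in\mathcal I$, put $v=u-z$. The average of $H_+(u)$ and $H_-(u)$ has norm at least $\alpha\|v\|/2$. Half their difference has norm $\alpha(s/2-\|v\|)$. One of these numbers is at least $\alpha s/6$, which proves \eqref{eq:inside}.

\medskip\noindent\textbf{The late error.} Along the trajectory of either plant,
\begin{equation}\label{eq:twoerrors}
\|H_\pm(u(t))\|\le\|x(t+1)\|+\|x(t)\|.
\end{equation}
The controller is offset-free for $\omega_+$. By \eqref{eq:outside} and \eqref{eq:twoerrors}, its input must enter $\mathcal I$, and the first such time $t$ satisfies $t\ge k$. The maps $\omega_+$ and $\omega_-$ agree whenever $u\notin\mathcal I$, so both plants have the same $x(t)$ and $u(t)$. By \eqref{eq:inside} and \eqref{eq:twoerrors}, one of them satisfies
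\[
\max\{\|x(t)\|,\|x(t+1)\|\}\ge\frac{\alpha s}{12}\ge\frac{\alpha\bar w}{48}\,k^{-1/p}.
\]
This proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:continuous}}\label{app:continuous}

We use the familiar obstruction to selecting a root continuously along an S-shaped curve. With $a$ and $\sat$ as above, let
\[
\omega_\vartheta(x,u)=\big(\vartheta-(1+\alpha)\sat(u_1)\big)\mathrm e_1,\qquad|\vartheta|\le2\alpha a.
\]
These maps belong to $\cM_0$. For fixed $k\ge1$, the first input coordinate $U(\vartheta)=u_1(k-1)$ depends continuously on $\vartheta$, by induction on time. Moreover,
\[
y_1(k)=g(U(\vartheta))+\vartheta,\qquad g(t)=t-(1+\alpha)\sat(t).
\]
We have $g\le\alpha a$ on $(-\infty,a]$, $g\ge-\alpha a$ on $[-a,\infty)$, and $g(\pm a)=\mp\alpha a$.

Suppose that $|y_1(k)|<\alpha a$ for every $\vartheta$. Then $U(-2\alpha a)>a$, and $U(\vartheta)=a$ is possible only for $\vartheta>0$. By continuity, $U(0)>a$. In the same way, $U(2\alpha a)<-a$, and $U(\vartheta)=-a$ is possible only for $\vartheta<0$. Hence $U(0)<-a$, a contradiction. \qed

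\section{Supporting computations for the design}

\subsection{Computation of the invariant set and the offset bound}\label{app:ingredients}

Let $g_x(r)$ be the nominal equilibrium, with $h_\kappa(g_x(r),r)=r$. Let $\|\cdot\|_P$ be a quadratic norm, such as one obtained from matrix inequalities as in \cite[Appendix~B]{Polver2025}. Take
\[
\cT=\{(x,r):r\in\cY_t,\ \|x-g_x(r)\|_P\le\varrho\},
\]
with $\varrho$ small enough that $\kappa$ satisfies the constraints on $\cT$. Suppose that $f_\kappa$ and $h_\kappa$ are Lipschitz. Suppose also that, for some $L_g>0$ and all $(x,r),(x',r)\in\cT$, $r'\in\cY_t$ and $w\in\cW$,
\begin{align*}
\|g_x(r)-g_x(r')\|_P&\le L_g\|r-r'\|,\\
\|f_\kappa(x,r,w)-f_\kappa(x',r,w)\|_P&\le\lambda\|x-x'\|_P,\\
\|f_\kappa(g_x(r),r,w)-g_x(r)\|_P&\le\bar e<(1-\lambda)\varrho.
\end{align*}
The triangle inequality gives Assumption~\ref{ass:invariant} with $\mu=((1-\lambda)\varrho-\bar e)/L_g$. A perturbed equilibrium in $\cT$ has $\|x-g_x(r)\|_P\le\bar e/(1-\lambda)$. Thus one may take $\delta=L_h\bar e/(1-\lambda)$, where $L_h$ is the Lipschitz constant of $h_\kappa$ in $x$ for the norm $\|\cdot\|_P$.

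By Banach's fixed point theorem and the equivalence of norms, every constant perturbation in $\cW$ then belongs to $\cM$, for suitable $L$ and $M$. So does every mismatch for which $F_\omega$ is $L$-Lipschitz and is a $\lambda$-contraction in $x$ for the norm $\|\cdot\|_P$.

\subsection{Computation of the degree}\label{app:degree}

Divide each grid cube into $p!$ simplices according to the order of its local coordinates. These subdivisions agree on common faces, so affine interpolation of the readings gives a continuous $\hat E$. Checking that $\hat E$ has no zero on $\partial\cC$ requires one linear feasibility problem per boundary simplex.

If there is no such zero, choose a vector $e$ with $\|e\|<\min_{\partial\cC}\|\hat E\|$ that avoids the images of all $(p-1)$-dimensional faces and of all simplices on which $\hat E$ is singular. These images have volume zero. Then $\deg(\hat E,\cC)$ is the sum of the signs of the Jacobian determinants over the simplices of $\cC$ whose images contain $e$.

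\end{document}
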